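# Global non-convex optimisation via Extremum Seeking without Lipschitz bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical extremum seeking scheme with a high-pass filter is studied on scalar cost functions with local minima. Mimmo, Marconi and Notarstefano obtained a global domain of attraction for this scheme when the cost is globally Lipschitz. We remove that hypothesis and impose no upper bound on the growth of the cost. If the filter is started above the cost by a fixed offset, one explicit gain yields practical convergence from every initial guess. The admissible depth of the local minima is also enlarged, to a value which is sharp for linear growth moduli. For arbitrary filter states, global convergence holds if and only if the cost fulfils an Osgood condition. For smooth costs without spurious minima, the gain need not be small at all.

## I. Introduction

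Extremum Seeking (ES) minimises an unknown cost by adding a periodic dither to the optimisation variable and correlating the measured cost with it. Local stability of the classical schemes was proved in [2], and semi-global practical stability in [3]. Both proofs rely on averaging, so the gain $\gamma$ must be small. In the semi-global result, the admissible tuning depends on the set of initial conditions.

The dither amplitude $\delta$ determines which local minima can be crossed [4]. Mimmo, Marconi and Notarstefano [1] quantified this effect for costs lying within a distance $A$ of a quasi-convex function. For the scheme with a High-Pass Filter (HPF), their Theorem 1 gives a gain bound which does not involve the magnitude of the cost, but does involve its Lipschitz constant on the region of interest. Their Theorem 2 is global in the optimisation variable for globally Lipschitz costs. In both results, the filter starts close to the mean of the cost over one dither period.

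Global Lipschitz continuity excludes even quadratic costs, and ES can escape in finite time without it [5]. Global results for faster-growing costs have been obtained by changing the algorithm, through state-dependent dither amplitudes [5] or Lie-bracket designs for costs with a bounded Hessian and a single critical point [6]. Among recent works on the unfiltered scheme, [7] describes its periodic solutions without averaging theorems, and [8] treats a multivariable version for locally Lipschitz costs. The gain conditions for convergence to the optimum in [7], [8] depend on the radius of the initial set.

This paper leaves the algorithm of [1] unchanged and makes three contributions.

First, we prove convergence from every initial guess for continuous non-convex costs of arbitrarily fast growth. Outside a fixed interval around the minimiser, no upper bound on the cost or on its slope enters the tuning. The condition linking $A$ and $\delta$ is strictly weaker than in [1]. Second, we show that finite escape is the only way in which an arbitrarily initialised filter can prevent convergence, and we characterise the costs for which it occurs. Third, for $A=0$ and continuously differentiable costs, we prove practical convergence for every $\gamma>0$.

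The main tool is an exact identity for a time-independent function of the state. Two other ingredients have precedents. A filter state started above the cost appears in the adaptive-dither scheme of [9], and the time symmetry of the dither is exploited in the asymptotic analysis of [10].

Section II formulates the problem. Section III states the results, Section IV gives examples and counterexamples, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

The unknown cost $h:\mathbb R\to\mathbb R$ is subject to two assumptions.

**Assumption 1.** The function $h$ is continuous.

**Assumption 2.** There are a continuous $m:\mathbb R\to\mathbb R$, a point $x^\star$, a class-$\mathcal K_\infty$ function $\alpha$ and a number $A\ge0$ such that

1. $|h(x)-m(x)|\le A$ for all $x$;
2. $m(x_2)-m(x_1)\ge\alpha(|x_2-x_1|)$ whenever $x_1$ belongs to the closed segment joining $x^\star$ and $x_2$.

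**Remark 1.** These conditions follow from Assumptions 1–2 of [1], where $h$ is also smooth and has $x^\star$ as its global minimiser. Indeed, the function $m$ of [1] is continuous, bounded below, and injective and unbounded on each side of $x^\star$. It therefore increases away from $x^\star$.

With $u(t):=\sin(2\pi t)$ and $\gamma,\delta>0$, the HPF-ES scheme of [1], [3] is

$$
\begin{aligned}
\dot x&=-\gamma\,\big(h(x+\delta u(t))-\bar y\big)\,u(t), & x(t_0)&=x_0,\\
\dot{\bar y}&=\gamma\,\big(h(x+\delta u(t))-\bar y\big), & \bar y(t_0)&=\bar y_0 .
\end{aligned}\tag{1}
$$

Solutions need not be unique, and all statements refer to every maximal solution. A solution is *complete* if it exists for all $t\ge t_0$. Given $d>0$, we seek one gain which brings $x$ within $\delta+d$ of $x^\star$ from every $x_0\in\mathbb R$.

The depth of the local minima is required to satisfy

$$
A<A^\star(\delta):=\pi\int_0^{1/2}\alpha(\delta u(t))\,u(t)\,dt. \tag{2}
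$$

The corresponding condition in [1] is $A<\underline\delta^\star(\delta):=2\int_0^{1/2}\alpha(\delta u(t))\,dt$. Chebyshev's integral inequality and $\pi\int_0^{1/2}u\,dt=1$ give

$$\underline\delta^\star(\delta)<A^\star(\delta)<\alpha(\delta).$$

For $\alpha(r)=\mu r$, the two thresholds are $2\mu\delta/\pi$ and $\pi\mu\delta/4$.

### A. Normalised coordinates

Subtract $x^\star$ from $x$, subtract $m(x^\star)$ from $h$, $m$ and $\bar y$, and divide all four by $\delta$. This replaces $A$, $d$, $\alpha(r)$ with $A/\delta$, $d/\delta$, $\alpha(\delta r)/\delta$ and leaves $\gamma$ unchanged. We may thus take $\delta=1$, $x^\star=0$ and $m(0)=0$. Writing $y$ for the filter state, (1) becomes

$$
\dot y=\gamma w,\qquad \dot x=-u\,\dot y,\qquad w:=h(s)-y,\quad s:=x+u. \tag{3}
$$

If $(x,y)$ solves (3), then $(-x(t+\frac12),\,y(t+\frac12))$ solves it for the cost $h(-\,\cdot)$. We call this the *mirror symmetry*.

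For $y\ge0$, let $[-\sigma_-(y),\sigma_+(y)]$ be the set $\{m\le y\}$, and put $\sigma_\pm(y):=0$ for $y<0$. Applying Assumption 2 to an interval and to its pieces of unit length gives, with $a:=\alpha(1)$,

$$
|\sigma_\pm(y)-\sigma_\pm(y')|\le\min\big\{\alpha^{-1}(|y-y'|),\ 1+|y-y'|/a\big\}. \tag{4}
$$

We write $r^+:=\max\{r,0\}$.

### B. Comments on averaging-based analyses

Averaging requires the state to move little during a dither period. If the slope of $h$ is unbounded, no fixed $\gamma$ guarantees this everywhere. The relation $\dot x=-u\dot y$, however, holds at any speed and does not contain $\gamma$. Far from $x^\star$, our analysis rests on this relation.

## III. The HPF-ES Algorithm beyond Lipschitz Costs

The constants and lemmas of this section refer to (3), whereas the theorems are stated in the original coordinates.

Let Assumptions 1–2 and (2) hold, and let $d>0$. Set $b:=A^\star(1)-A>0$, so that $A+b<a$. Choose $\eta,\kappa>0$ such that

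$$
2\eta\le d,\qquad \eta+4a\big(2\eta+\sqrt\eta+\alpha^{-1}(\eta)\big)\le b/12, \tag{5}
$$

$$
\kappa\le\min\Big\{\frac13,\frac b7,\frac d2\Big\},\qquad \pi\int_0^{1/2}\alpha\big((u-\kappa)^+\big)u\,dt\ge A+\frac{3b}4 . \tag{6}
$$

Put $\theta:=b/(240a)$, $K:=A+2\eta$ and $R:=20+3/a$. By (5), $K\le a$, $\eta\le1/2$ and $\alpha^{-1}(\eta)\le1$. Let $\Delta$ be the oscillation (maximum minus minimum) of $h$ on $[-R,R]$, let $E:=\Delta+4a$, and define

$$
\gamma^\star:=\min\Big\{\frac12,\ \frac{\theta\eta}{30a},\ \frac{\kappa}{E}\Big\}. \tag{7}
$$

In the three lemmas below, $\gamma\in(0,\gamma^\star]$. The first gives descent over one period and needs no upper bound on $w$.

**Lemma 1.** Let $n\in\mathbb Z$. Suppose that a solution of (3) satisfies $x\ge1$ on $[n,n+1]$ and $w\ge-E$ on $[n,n+\frac12]$. Then
$$x(n+1)\le x(n)-\frac{\gamma b}{2\pi}.$$

This settles the behaviour near the minimiser. Let $M:=\max_{[-R,R]}m\le\Delta+2A$ and
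$$\mathcal B:=\{(x,y):\ |x|\le R-2,\ -a\le y\le M+a\}.$$

**Lemma 2.** A solution of (3) which lies in $\mathcal B$ at a time $t_1$ is complete and bounded. It satisfies $|x(t)|\le1+d$ for all $t\ge t_1+(1+2\pi R/b)/\gamma$.

Both lemmas are proved in Appendix I. To show that $\mathcal B$ is reached, define

$$
\begin{aligned}
\tilde\sigma_\pm(y)&:=(1-2\theta)\sigma_\pm(y)+\theta\sigma_\pm(y+K)+\theta\sigma_\pm(y-K),\\
G_\pm(y)&:=\int_0^\infty e^{-r}\,\tilde\sigma_\pm(y+r)\,dr,\\
P_\pm(x,y)&:=e^{-y}\big(G_\pm(y)\mp x\big),\qquad P:=\min\{P_+,P_-\}.
\end{aligned}\tag{8}
$$

Since $G_\pm'=G_\pm-\tilde\sigma_\pm$ and $\dot x=-u\dot y$, every solution satisfies the exact identity

$$
\dot P_\pm=e^{-y}\,\big(\pm s-\tilde\sigma_\pm(y)\big)\,\dot y . \tag{9}
$$

To see its use, take $A=\theta=0$ and $s,y\ge0$. Then $\dot y$ and $s-\sigma_+(y)$ have the same sign, so $P_+$ cannot decrease, however steep the cost is. Local minima destroy this sign property. The terms containing $\theta$ restore it over suitable time intervals.

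Monotonicity of $\sigma_\pm$ and (4) give

$$
G_\pm(y)>\sigma_\pm(y-K),\qquad |G_\pm(y)-\sigma_\pm(y)|\le c_0:=2+1/a. \tag{10}
$$

In particular, $2P\le e^{-y}(G_++G_-)\to0$ as $y\to\infty$. Hence $\{P\ge p_0,\ y\ge0\}$ is compact for every $p_0>0$.

Call $[t_1,t_2]$ a *step* of a solution if
$$t_2-t_1\le1,\qquad \int_{t_1}^{t_2}|\dot y|\,dt\le\eta,$$
with equality in at least one of the two. On a step, $x$ and $y$ stay within $\eta$ of their initial values. Consequently, a step starts at every time in the domain of a maximal solution.

**Lemma 3.** Let $[t_1,t_2]$ be a step, and suppose that $y_1:=y(t_1)$ satisfies
$$\sigma_+(y_1)+\sigma_-(y_1)\ge2c_0+12. \tag{11}$$
Then $P$ increases over the step by at least $\gamma\,c(y_1)$, where
$$c(y):=e^{-y}\min\Big\{\frac b{10},\ \frac{\theta\eta}4\min_\pm\big(\sigma_\pm(y+\eta)-\sigma_\pm(y)\big)\Big\}.$$

The proof is in Appendix II. The function $c$ is continuous and positive for $y\ge0$, which leads to the main result.

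**Theorem 1.** Let Assumptions 1–2 hold, and let $\delta,d>0$ with $A<A^\star(\delta)$. Let $\gamma^\star$ be given by (7). It depends only on $\alpha$, $A$, $\delta$, $d$ and on the oscillation of $h$ over the interval
$$|x-x^\star|\le20\delta+3\delta^2/\alpha(\delta).$$
For all $\gamma\in(0,\gamma^\star]$, all $t_0,x_0\in\mathbb R$ and all
$$\bar y_0\ge h(x_0)+2A+d, \tag{12}$$
the solutions of (1) are complete and bounded, and
$$|x(t)-x^\star|\le\delta+d\qquad\forall\,t\ge t_0+\bar t/\gamma .$$
The number $\bar t$ is independent of $\gamma$ and $t_0$, and is uniform on compact sets of initial states satisfying (12).

Appendix III contains the proof. For $t_0=0$, the value $h(x_0)$ is the first measurement, so (12) amounts to adding a constant to it. The next theorem, proved in Appendix IV, covers all remaining filter states with the same gain.

**Theorem 2.** Under the hypotheses of Theorem 1, let $\gamma\in(0,\gamma^\star]$.

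a) For arbitrary $(t_0,x_0,\bar y_0)$, every complete solution of (1) is bounded and satisfies $|x(t)-x^\star|\le\delta+d$ for all large $t$.

b) All solutions, from all $(t_0,x_0,\bar y_0)\in\mathbb R^3$, are complete if and only if
$$\int_0^\infty\frac{dr}{1+|h(r)|}=\int_0^\infty\frac{dr}{1+|h(-r)|}=\infty. \tag{13}$$

Condition (13) holds for all globally Lipschitz costs, and also for costs growing like $|x|\ln|x|$. For these, the restriction on $\bar y_0$ in [1] disappears. When (13) fails, some restriction on the initial data, such as (12), is unavoidable.

**Remark 2.** As in [1, Theorem 1], the bound (7) depends on $\delta$. The statement of [1, Theorem 2] selects the gain bound before $\delta$. We obtain independence of $\delta$ only in the next result, where no gain bound is needed.

**Theorem 3.** Let Assumptions 1–2 hold with $A=0$, and let $h$ be continuously differentiable near $x^\star$. For every $\epsilon>0$ there is $\bar\delta>0$ with the following property. For all $\delta\in(0,\bar\delta]$, **all** $\gamma>0$, all $t_0,x_0\in\mathbb R$ and all $\bar y_0\ge h(x_0)$, the solutions of (1) are complete and bounded, and $|x(t)-x^\star|\le\epsilon$ for all large $t$.

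This is proved in Appendix V.

## IV. Examples and Counterexamples

The test function of [1] is $h(x)=m(x)+A\sin(10x)$, with

$$
m(x)=h_0+\begin{cases}(x-\pi)^2-1,&x<\pi,\\ \cos(x-\pi)-2,&\pi\le x<2\pi,\\ (x-2\pi)^2-3,&x\ge2\pi.\end{cases}
$$

It grows quadratically, so only the semi-global theorem of [1] applies to it. Take $x^\star=2\pi$. Over a length $r\le2$, the parabolic pieces vary by at least $r^2$, and the middle piece by at least $1-\cos r\ge r^2/3$. Since $r_1^2+r_2^2/3\ge(r_1+r_2)^2/4$, Assumption 2 holds with $\alpha(2k+r):=k+r^2/4$ for $r\in[0,2]$ and integers $k\ge0$.

For $\delta\le2$, this gives $A^\star(\delta)=\delta^2/6$, against $\underline\delta^\star(\delta)=\delta^2/8$. With $A=1/4$ and $\delta>\sqrt{3/2}$, Theorem 1 provides one gain for all $x_0$. With $A=0$, Theorem 3 allows every gain.

The following proposition, proved in Appendix VI, shows that two features of Theorem 1 cannot be improved in general.

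**Proposition 1.**

a) *The threshold (2) is sharp for linear $\alpha$.* Let $\alpha(r)=\mu r$, $x^\star=0$, $A>A^\star(\delta)$ and $X\ge3\delta$. There are a cost fulfilling Assumptions 1–2 and a point $x_0$ such that, for every $\bar y_0$ and all sufficiently small $\gamma$, the solution started at $t_0=0$ satisfies $x(t)\ge X-\delta$ for all $t\ge0$.

b) *The gain bound cannot depend on $(\alpha,A,\delta,d)$ alone.* Let $\alpha(r)=r$, $A=0$ and $\delta=d=1$. For every sufficiently small $\gamma$, some cost fulfilling Assumptions 1–2 admits a solution which satisfies (12) and escapes in finite time.

## V. Conclusions

For the HPF-ES scheme, a suitable initial filter state replaces all upper bounds on the growth of the cost, even in the presence of local minima. If the filter state is arbitrary, (13) is the exact condition for global convergence. The results concern scalar static maps, and the constants in (7) have not been optimised. The proofs use the ordering of the real line, so the multivariable case is left open.

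## References

[1] N. Mimmo, L. Marconi and G. Notarstefano, "Uniform non-convex optimisation via Extremum Seeking," arXiv:2206.02313, 2022. Journal version: *IEEE Trans. Automatic Control*, vol. 69, pp. 8263–8276, 2024. Theorem numbers refer to the preprint.

[2] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, pp. 595–601, 2000.

[3] Y. Tan, D. Nešić and I. Mareels, "On non-local stability properties of extremum seeking control," *Automatica*, vol. 42, pp. 889–903, 2006.

[4] Y. Tan, D. Nešić, I. Mareels and A. Astolfi, "On global extremum seeking in the presence of local extrema," *Automatica*, vol. 45, pp. 245–251, 2009.

[5] C. K. Lauand and S. Meyn, "Markovian foundations for quasi-stochastic approximation with applications to extremum seeking control," arXiv:2207.06371, 2022.

[6] M. Abdelgalil and J. Poveda, "Initialization-free Lie-bracket extremum seeking in $\mathbb R^n$," arXiv:2401.11319, 2024.

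[7] I. Karafyllis and M. Krstić, "On the existence of periodic solutions with applications to extremum-seeking," arXiv:2602.13615, 2026.

[8] A. Williams, "Multivariable extremum seeking for locally Lipschitz objectives," arXiv:2609.04401, 2026.

[9] R. Suttner, "Extremum seeking control with an adaptive dither signal," *Automatica*, vol. 101, pp. 214–222, 2019.

[10] S. Wildhagen, S. Michalowsky, J. Feiling and C. Ebenbauer, "Characterizing the learning dynamics in extremum seeking," arXiv:1809.04532, 2018.

## Appendix I. Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

Take $n=0$. For $\tau\in[0,\frac12]$, let the subscripts 1 and 2 denote values at the times $\frac12-\tau$ and $\frac12+\tau$. Put $v:=u(\tau)$ and $X:=x_1-x_2$. Then $s_1,s_2\ge0$, $X(0)=0$, and

$$
X'=\gamma v(w_1-w_2),\qquad s_1-s_2=X+2v,\qquad y_2-y_1=\gamma\int_0^\tau(w_1+w_2). \tag{14}
$$

We must show that $X(\frac12)\ge\gamma b/(2\pi)$.

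*Control of the filter decay.* Define
$$q:=\max\{y_2-m(s_2)+A,\ 2A\},\qquad I(\tau):=\int_0^\tau q.$$
Then $w_2\ge-q$ everywhere, and $w_2\le2A-q<0$ wherever $q>2A$.

On the part of $[0,\frac14]$ where $q>2A$, we have $s_2'=\gamma vw_2-v'\le0$, so $m(s_2)$ is non-increasing. Also $y_2'\ge-\gamma q$. The lower right Dini derivative of $q$ is therefore at least $-\gamma q$. This remains true where $q$ takes its minimal value $2A$. Hence $e^{\gamma\tau}q$ is non-decreasing on $[0,\frac14]$.

It follows that $I(r)\le re^{\gamma r}q(r)\le q(r)$ for $r\le\frac14$, and that
$$I(\tfrac14)\le(1+e^{\gamma/8})\int_{1/8}^{1/4}q\le4\int_0^{1/4}vq .$$
For $\frac14<r\le\tau$, since $v$ is decreasing there,
$$v(r)I(r)\le I(\tfrac14)+\int_{1/4}^rvq\le4\int_0^\tau vq .$$
Integrating the bounds for $r\le\frac14$ and for $r>\frac14$ yields

$$
\int_0^\tau vI\le2\int_0^\tau vq\qquad\forall\,\tau\in[0,\tfrac12]. \tag{15}
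$$

*A lower bound for $X$.* Let $D:=\min\{m(s_1)-m(s_2),\,2a\}$. By (14),
$$w_1-w_2\ge\Lambda:=D-2A-\gamma E/2-\gamma I,\qquad \Lambda\le E.$$
If $q>2A$, we also have $w_1-w_2\ge q-2E$. Combining the two bounds with weights $1-2\gamma$ and $2\gamma$ gives
$$w_1-w_2\ge\Lambda+2\gamma q-6\gamma E .$$
This also holds if $q=2A$, because then $q\le E$. Since $7\gamma E\le7\kappa\le b$, (14) and (15) imply

$$
X(\tau)\ge\gamma\int_0^\tau v\,(D-2A-b). \tag{16}
$$

*Conclusion.* Let $\tau_*\le\frac12$ be maximal such that $X+2v>0$ on $(0,\tau_*)$. It is positive because $X=O(\tau^2)$. On $[0,\tau_*]$ we have $D\ge0$, so (16) and $2A+b\le E$ give $X\ge-\kappa\int_0^\tau v$. For $\tau\le\frac14$, this bound is at least $-\kappa v/4$. Hence $\tau_*>\frac14$.

On $[0,\tau_*]$ we also get $s_1-s_2\ge2(v-\kappa)^+$. Assumption 2, applied to the two halves of $[s_2,s_1]$, gives $D\ge2\alpha((v-\kappa)^+)$. Moreover $v(\tau_*)\le\kappa$, since either $\tau_*=\frac12$ or $2v(\tau_*)=-X(\tau_*)$. Thus $(v-\kappa)^+$ vanishes on $[\tau_*,\frac12]$. By (6) and (16),
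$$X(\tau_*)\ge\frac\gamma\pi\Big(2A+\frac{3b}2-2A-b\Big)=\frac{\gamma b}{2\pi}>0 .$$
This excludes $X+2v=0$ at $\tau_*$, so $\tau_*=\frac12$. ∎

### B. Proof of Lemma 2

While $|x|\le R-1$, we have $h(s)\in[-a,M+a]$. So $y$ remains in this interval, $|w|\le M+2a\le E$, and $|\dot x|\le\kappa$.

Suppose $1\le|x|\le R-1$ on $[t',t'']$. Apply Lemma 1, or its mirror image, to the full periods in this interval, and use $|\dot x|\le\kappa$ on the two remaining pieces. This gives
$$|x(t'')|\le|x(t')|+2\kappa-\frac{\gamma b}{2\pi}(t''-t'-2)^+ .$$
As $2\kappa<1$, $|x|$ never reaches $R-1$. The same inequality shows that $x$ enters $[-1,1]$ within the time $2+2\pi R/(\gamma b)\le(1+2\pi R/b)/\gamma$. Afterwards, $|x|\le1+2\kappa\le1+d$. ∎

## Appendix II. Proof of Lemma 3

We first establish the inequality which produces the threshold (2). Let $\langle\cdot\rangle$ denote the mean over one period, and let $A^\star:=A^\star(1)$.

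**Lemma 4.** Let $g:\mathbb R\to[0,2a]$ be non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$. Suppose that

1. $g(\pm(r_1+r_2))\ge\alpha(r_1)+\alpha(r_2)$ for $r_1,r_2\in[0,1]$;
2. $g(\xi+v)+g(\xi-v)\ge2\alpha(v)$ for $|\xi|\le v\le1$.

Then, for every $\xi\in\mathbb R$,
$$\big\langle g(\xi+u)\,|\xi+u|\big\rangle\ge A^\star\big\langle|\xi+u|\big\rangle .$$

*Proof.* By symmetry, let $\xi\ge0$. Put $v:=|u|$. Its distribution function $F(r)=\frac2\pi\arcsin r$ is convex on $[0,1]$. Also $\langle v\rangle=2/\pi$ and $\langle v\alpha(v)\rangle=A^\star\langle v\rangle$. Pairing $u$ with $-u$, the claim becomes $\langle S\rangle\ge2A^\star\langle\max\{v,\xi\}\rangle$, where
$$S:=g(\xi+v)(\xi+v)+g(\xi-v)|\xi-v| .$$

If $\xi\ge2$, then $g(\xi\pm v)\ge a>A^\star$, and the claim follows.

If $1\le\xi\le2$, then
$$S\ge(a+\alpha(v))(\xi+v)\ge a(\xi+v)+(\xi+1)v\alpha(v).$$
Hence $\langle S\rangle\ge A^\star\big(\xi+\frac2\pi(\xi+2)\big)\ge2A^\star\xi$.

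Let $\xi\le1$. For $v\ge\xi$, property 2 gives $S\ge2\alpha(v)(v-\xi)+2\xi g(\xi+v)$. For $v<\xi$, property 1 gives $S\ge2v\alpha(v)+\xi g(\xi+v)$. Since $g(\xi+v)\ge g(v)\ge\alpha(v)$, in both cases
$$S\ge2v\alpha(v)+\xi\big(g(\xi+v)-\mathbf 1_{\{v\ge\xi\}}g(v)\big).$$
Let $V:=v$ if $v\ge\xi$, and $V:=1$ otherwise. For $\ell\in[0,1)$, superadditivity of $F$ gives
$$\langle\mathbf 1_{\{V>\ell\}}\rangle=1+F(\xi)-F(\max\{\ell,\xi\})\le1-F((\ell-\xi)^+)=\langle\mathbf 1_{\{\xi+v>\ell\}}\rangle .$$
By monotonicity of $g$, it follows that
$$\langle g(\xi+v)\rangle\ge\langle g(V)\rangle\ge\langle\mathbf 1_{\{v\ge\xi\}}g(v)\rangle+aF(\xi).$$
Therefore $\langle S\rangle\ge2A^\star\langle v\rangle+a\xi F(\xi)$. Finally, convexity gives
$$\langle\max\{v,\xi\}\rangle=\langle v\rangle+\int_0^\xi F\le\langle v\rangle+\tfrac12\xi F(\xi),$$
and $a>A^\star$ concludes the proof. ∎

We turn to Lemma 3. Here $(x_i,y_i)$ denotes the state at $t_i$. By (11), $y_1>0$. On the step, $\omega:=e^{y_1-y}$ satisfies $\frac12\le\omega\le2$ and $|\omega-1|\le2\eta$.

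Parts A and B show that $P_+$ increases by at least $\gamma c(y_1)$ under the additional condition

$$
x_1\ge4-\sigma_-(y_1). \tag{17}
$$

In these two parts we write $\sigma,\tilde\sigma$ for $\sigma_+,\tilde\sigma_+$. Condition (17) gives $s\ge2-\sigma_-(y_1)$ throughout the step, so

$$
s<0\ \Longrightarrow\ m(s)\le y_1-2a\ \Longrightarrow\ w<0. \tag{18}
$$

### A. Steps with $\int|\dot y|\,dt=\eta$

Let $p:=m(s^+)$, so that $s^+=\sigma(p)$. By (18), $s\dot y\ge s^+\dot y$, and

$$
p\le y+w+A\ \text{ always},\qquad p\ge y+w-A\ \text{ if } w\ge0. \tag{19}
$$

Let $d\sigma$ be the Stieltjes measure of $\sigma$, which has no atoms. Then
$$\sigma(p)=\int\mathbf 1_{\{p>\ell\}}\,d\sigma(\ell),\qquad \tilde\sigma(y)=\int k(y-\ell)\,d\sigma(\ell),$$
where $k(r):=\theta\mathbf 1_{\{r>-K\}}+(1-2\theta)\mathbf 1_{\{r>0\}}+\theta\mathbf 1_{\{r>K\}}$. By (9) and Fubini's theorem, the increment of $P_+$ is at least $e^{-y_1}\int J\,d\sigma$, with
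$$J(\ell):=\int_{t_1}^{t_2}\omega\,\big(\mathbf 1_{\{p>\ell\}}-k(y-\ell)\big)\,\dot y\,dt .$$

Call an instant *fast* if $|w|\ge3a$. The other instants contribute at most $\nu:=3a\gamma\le\theta\eta/10$ to $\int|\dot y|\,dt$. Since $3a>2K$, (19) shows that at fast instants

$$
\dot y>0\ \Rightarrow\ p>y_1+K+\eta,\qquad \dot y<0\ \Rightarrow\ p<y_1-K-\eta. \tag{20}
$$

*Case $|\ell-y_1|<A+\eta$.* Here $\theta\le k(y-\ell)\le1-\theta$ throughout the step. By (20), the integrand of $J$ is at least $\theta|\dot y|/2$ at fast instants. At the others it is at least $-2|\dot y|$. Thus
$$J\ge\theta(\eta-\nu)/2-2\nu\ge\theta\eta/4 .$$

*Case $\ell>y_1+A+\eta$.* Write
$$J=\int_{t_1}^{t_2}\omega\mathbf 1_{\{p>\ell\}}\dot y\,dt-\int_{y_1}^{y_2}e^{y_1-r}k(r-\ell)\,dr .$$
By (19), $p>\ell$ implies $\dot y>0$, so the first integrand is non-negative. In the second integral, $0\le k\le\theta$. That integral is at most $2\theta\eta$, and it can be positive only if $y_2>y_1$ and $\ell\le y_1+K+\eta$. In this event, the upward variation of $y$ is at least $\eta/2$. By (20), the first integral is then at least $(\eta/2-\nu)/2\ge\eta/5\ge2\theta\eta$. Hence $J\ge0$.

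*Case $\ell<y_1-A-\eta$.* Write
$$J=\int_{t_1}^{t_2}\omega\mathbf 1_{\{p\le\ell\}}(-\dot y)\,dt-\int_{y_2}^{y_1}e^{y_1-r}\big(1-k(r-\ell)\big)\,dr .$$
Now $p\le\ell$ implies $\dot y<0$, and $0\le1-k\le\theta$. The second integral can be positive only if $y_2<y_1$ and $\ell\ge y_1-K-\eta$. The previous argument, applied to the downward variation, gives $J\ge0$.

The increment of $P_+$ is therefore at least $e^{-y_1}\frac{\theta\eta}4\big(\sigma(y_1+\eta)-\sigma(y_1)\big)\ge\gamma c(y_1)$.

### B. Steps of length one

Let $\sigma_1:=\sigma(y_1)$ and
$$g(r):=\begin{cases}\min\{|m(\sigma_1+r)-y_1|,\ 2a\},&\sigma_1+r\ge0,\\ 2a,&\sigma_1+r<0.\end{cases}$$
This function meets the hypotheses of Lemma 4. Indeed, properties 1 and 2 are trivial if one of the values of $g$ involved equals $2a$. Otherwise, they follow from Assumption 2 on two adjacent intervals.

Put
$$\xi:=x_1-\sigma_1,\quad Z:=|\xi+u|,\quad \zeta:=s-\sigma(y),\quad g_0:=g(\xi+u),\quad g_1:=g(s-\sigma_1).$$
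For $s\ge0$ and $\zeta\ne0$, the numbers $m(s)-y$ and $\zeta$ have the same sign. For $s<0$, (18) applies. In both cases,
$$w\zeta\ge(g_1-A-\eta)|\zeta| .$$

The arguments of $g_1$ and $g_0$ differ by at most $\eta$, and $g$ has total variation at most $4a$. In one period, $u$ spends at most the time $\frac2\pi\arcsin\sqrt\eta\le\sqrt\eta$ in any interval of length $2\eta$. Integrating this bound against $|dg|$ gives $\langle|g_1-g_0|\rangle\le4a\sqrt\eta$. Moreover, (4) gives
$$\big|\omega|\zeta|-Z\big|\le\big(4\eta+2\alpha^{-1}(\eta)\big)(1+|\xi|).$$

Now decompose
$$\omega(g_1-A-\eta)|\zeta|=(g_0-A)Z+(g_1-g_0-\eta)Z+(g_1-A-\eta)(\omega|\zeta|-Z).$$
Since $\langle Z\rangle\ge\max\{2/\pi,|\xi|\}\ge(1+|\xi|)/3$, Lemma 4 shows that the first term has mean at least $b(1+|\xi|)/3$. Since $Z\le1+|\xi|$ and $|g_1-A-\eta|\le2a$, (5) shows that the other two have total mean at least $-b(1+|\xi|)/12$. Thus

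$$
\langle\omega w\zeta\rangle\ge b/4. \tag{21}
$$

Next, $w\,(s-\sigma(y\pm K))\ge-6a$. For $s<0$, this product is positive by (18). For $s\ge0$, it can be negative only if $w$ and $m(s)-(y\pm K)$ have opposite signs. These two numbers differ by at most $A+K\le2a$, so both then have modulus at most $2a$. In that case (4) gives $|s-\sigma(y\pm K)|\le3$.

By (9) and (21), the increment of $P_+$ is at least
$$\gamma e^{-y_1}\big((1-2\theta)b/4-24\theta a\big)\ge\gamma e^{-y_1}b/10\ge\gamma c(y_1).$$

### C. From $P_\pm$ to $P$

By mirror symmetry, $P_-$ increases by at least $\gamma c(y_1)$ if $x_1\le\sigma_+(y_1)-4$. If this condition and (17) both hold, the lemma follows. By (11), they cannot both fail.

Suppose, by symmetry, that (17) fails. Then (4), (10) and (11) give
$$\frac{G_+(y_2)-G_-(y_2)}2\ge\frac{\sigma_+(y_1)-\sigma_-(y_1)}2-c_0-1\ge5-\sigma_-(y_1)\ge x_2 .$$
So $P=P_-$ at $t_2$. Since $P\le P_-$ at $t_1$, the increment of $P$ is at least that of $P_-$. ∎

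## Appendix III. Proof of Theorem 1

In normalised coordinates, (12) and $2\eta\le d$ imply

$$
y_0\ge m(x_0)+K. \tag{22}
$$

Only (22) is used below. With (10), it gives $\pm x_0\le\sigma_\pm(y_0-K)<G_\pm(y_0)$, so $P(x_0,y_0)>0$. Also $y(t)\ge-A$ for all $t$, because $y_0\ge0$ and $h\ge-A$.

Let $p_0>0$ be the minimum of $P$ on a given compact set of such initial states, and let $\mathcal C$ be the compact set $\{P\ge p_0,\ y\ge0\}$. Divide the solution into consecutive steps. As long as they start with (11) satisfied, Lemma 3 shows inductively that they start in $\mathcal C$, and that each increases $P$ by at least $\gamma\min_{\mathcal C}c$. The number of these steps is therefore at most
$$1+\frac{\max_{\mathcal C}P}{\gamma\min_{\mathcal C}c},$$
and each lasts at most one time unit.

At the start of the next step, $P>0$ and $\sigma_+(y)+\sigma_-(y)<2c_0+12$. By (10),
$$|x|<\max_\pm G_\pm(y)\le3c_0+12=R-2 .$$
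Furthermore, $\sigma_+(y)<R$ gives $y<M$. The state is thus in $\mathcal B$. Lemma 2 proves the theorem with
$$\bar t:=2+\frac{2\pi R}b+\frac{\max_{\mathcal C}P}{\min_{\mathcal C}c}.\qquad∎$$

## Appendix IV. Proof of Theorem 2

*Item a).* Since $\dot y\ge-\gamma(y+A)$ and $A<a$, a complete solution eventually satisfies $y\ge-a$. If at some later time $y\ge m(x)+K$ or $(x,y)\in\mathcal B$, Appendix III or Lemma 2 applies.

Otherwise, for all large $t$, we have $y<m(x)+K$ and $|x|>R-2$. By continuity and mirror symmetry, we may assume $x>R-2$. Whenever $u\ge0$,
$$w\ge m(x)-A-y>-A-K\ge-E .$$
Lemma 1 then gives $x(n)\to-\infty$, a contradiction.

*Item b), sufficiency.* Condition (13) is unaffected by the normalisation and by replacing $h$ with $m$. Suppose that it holds and that a solution ends at a finite time $T$. By mirror symmetry, we may assume $u\le0$ on some interval $[T',T)$. Below, $C$ denotes constants depending on the solution.

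The state $y$ is bounded below. If $x\ge1$, then $0\le s\le x$, so $\dot x\le\gamma(m(x)+C)$. Divergence of the first integral in (13) implies that $x$ is bounded above.

Put $z:=1+(-x)^++|y|$. Then $s\ge-z$ and $s$ is bounded above, so $m(s)\le C+m(-z)$. Also $z\le1+m(-z)/a$ by (4). Hence, almost everywhere,
$$\dot z\le2\gamma|w|\le C\big(1+m(-z)\big).$$
Divergence of the second integral implies that $z$ is bounded. The solution can thus be continued beyond $T$, a contradiction.

*Item b), necessity.* By symmetry, suppose $\int_1^\infty dr/m(r)<\infty$. As $m$ is increasing on $[1,\infty)$, $m(r)/r\to\infty$. Start at $t_0=7/12$, so that $u\le-\frac12$ on $[t_0,t_0+\frac13]$. Take $y_0=0$, and take $x_0>2$ so large that $m(x-1)\ge2(A+2x)$ for all $x\ge x_0$.

On this time interval, as long as $w>0$, we have $\dot x\ge\dot y/2>0$. This gives $y\le2x$ and $w\ge m(x-1)/2$. So $w$ stays positive and $\dot x\ge\gamma m(x-1)/4$. The solution escapes within the time $\frac4\gamma\int_{x_0-1}^\infty dr/m(r)$, which is below $\frac13$ for large $x_0$. ∎

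## Appendix V. Proof of Theorem 3

Translate so that $x^\star=0$ and $h(0)=0$, but do not rescale by $\delta$. Write $y$ for $\bar y$, $s:=x+\delta u$ and $w:=h(s)-y$. Then $h=m$, $y(t)\ge0$ for all $t$, and (4) holds with $a=\alpha(1)$. Let $\delta\le\frac12$ and replace (8) with
$$G_\pm(y):=\int_0^\infty e^{-r}\sigma_\pm(y+\delta r)\,dr,\qquad P_\pm:=e^{-y/\delta}\big(G_\pm(y)\mp x\big),$$
keeping $P=\min\{P_+,P_-\}$. As in (9),

$$
\dot P_\pm=\frac\gamma\delta\,e^{-y/\delta}\,w\,\big(\pm s-\sigma_\pm(y)\big). \tag{23}
$$

The right-hand side vanishes only if $w=0$. Almost everywhere, $\dot P$ equals $\dot P_\pm$ for an index attaining the minimum.

By (4) and dominated convergence, $0<G_\pm-\sigma_\pm\le\rho_\delta$ for some $\rho_\delta$ tending to zero with $\delta$. In particular, $y_0\ge h(x_0)$ gives $P(x_0,y_0)>0$. By (4) again, there is $C\ge1$, independent of $\delta$, such that

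$$
2P\le Ce^{\,y-y/\delta}\qquad\forall\,y\ge0. \tag{24}
$$

*Where $P$ can decrease.* Suppose $P=P_+$ and $\dot P_+<0$. By (23), $s<-\sigma_-(y)$, so $x<\delta-\sigma_-(y)$. On the other hand,
$$2x\ge G_+-G_-\ge\sigma_+-\sigma_--\rho_\delta .$$
Thus $\sigma_++\sigma_-<2\delta+\rho_\delta$, and $y\le y_\delta:=h(2\delta+\rho_\delta)$. Note that $y_\delta\to0$ as $\delta\to0$.

Since $h'(0)=0$, we have $|h'|\le\frac12$ near $0$. So the difference quotients of $\sigma_\pm$ are at least $2$ on some interval $[0,\hat y]$. For small $\delta$ and $y\le y_\delta$,
$$G_\pm(y)\ge2\delta\int_0^{(\hat y-y_\delta)/\delta}re^{-r}\,dr\ge\frac{3\delta}2 .$$
As $x<\delta$, it follows that $P\ge p_\delta:=\frac\delta2e^{-y_\delta/\delta}$. The case $P=P_-$ is symmetric.

Hence $P$ is non-decreasing whenever $P<p_\delta$. It remains at least $\min\{P(x_0,y_0),p_\delta\}>0$. By (24) and $-G_-<x<G_+$, the solution is bounded and complete.

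*The level $p_\delta$ is reached.* Otherwise, $P$ converges monotonically. By the Arzelà–Ascoli theorem, a subsequence of the integer time shifts of the solution converges uniformly on $[0,1]$ to a solution along which $P$ is constant. By (23), this limit has $w\equiv0$. Then $x$ and $y$ are constant, and $h$ is constant on $[x-\delta,x+\delta]$, contradicting Assumption 2.

Thus $P\ge p_\delta$ for all large $t$. By (24), for those $t$,
$$y\le Y_\delta:=2\big(y_\delta+\delta\ln(C/\delta)\big),\qquad |x|\le\max_\pm\sigma_\pm(Y_\delta)+\rho_\delta .$$
The last bound does not depend on $\gamma$ or on the initial data, and tends to zero with $\delta$. ∎

## Appendix VI. Proof of Proposition 1

*Item a).* Let $h(x):=\mu|x|+\tilde h(x)$, where $\tilde h$ is smooth, supported in $[X-2\delta,X+2\delta]$, and satisfies $|\tilde h|\le A$. Put $B(x):=\langle h(x+\delta u)u\rangle$. By approximating $-A\,\mathrm{sgn}(x-X)$ on $[X-\delta,X+\delta]$, we can make $B(X)$ arbitrarily close to $\mu\delta/2-2A/\pi<0$. Hence we may assume
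$$B(X)<0<B(X+4\delta)=\mu\delta/2 .$$

Take $x_0=X+2\delta$. While $x\in[X-\delta,X+5\delta]$, the filter state is bounded independently of $\gamma$. Both states then move by $O(\gamma)$ per period, and
$$x(n+1)-x(n)=-\gamma B(x(n))+O(\gamma^2)$$
uniformly in $n$. For small $\gamma$, these increments are small and point inwards near both ends of $[X,X+4\delta]$. So $x(n)$ never leaves this interval, and $x(t)\ge X-\delta$ for all $t\ge0$.

*Item b).* Let $h(x):=2x$ for $x\ge0$ and $h(x):=|x|+Nx^2$ for $x<0$. Take $(t_0,x_0,y_0)=(0,0,1)$, which satisfies (12).

Until $s$ returns to zero, the solution coincides with the one for the linear cost $2x$. On $[0,\frac12]$, the latter has $w=2u-1+O(\gamma)$, $x(t)=O(\gamma t^2)$, and
$$x(\tfrac12)=-\gamma\big(\tfrac12-\tfrac1\pi\big)+O(\gamma^2)<0 .$$
For small $\gamma$, the first return thus occurs at a time $t_1\in(\frac38,\frac12)$ independent of $N$, with $y(t_1)\le2$.

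Fix $t_2\in(t_1,\frac12)$. On $[t_1,t_2]$, we have $\dot u\le-1$ and $u\ge u_0$ for some $u_0>0$. The variable $r:=-s$ obeys $\dot r=-\dot u+u\dot y$, and $\dot r(t_1)>0$. As long as $\dot r>0$, we get $\dot y\le\dot r/u_0$, and so $y\le2+r/u_0$. For large $N$, this gives $w\ge Nr^2/2-3$ and
$$\dot r\ge1-3\gamma+\gamma u_0Nr^2/2 .$$
For $\gamma<1/3$, $\dot r$ therefore stays positive, and $r$ escapes within a time $O(N^{-1/2})$. This is below $t_2-t_1$ for large $N$. ∎
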